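\documentclass{article}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[authoryear,round]{natbib}

\newtheorem{theorem}{Theorem}
\newcommand{\R}{{\mathbb R}}
\newcommand{\bx}{{\bf x}}
\newcommand{\btheta}{\boldsymbol{\theta}}

\title{On a short proof of posterior propriety under the Wasserstein prior}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the theorem of Li and Rubio on posterior propriety under the Wasserstein prior for scale mixtures of normal distributions. One application of H\"older's inequality bounds the marginal likelihood by a product of two one-dimensional integrals, one depending only on the model and the other only on the data. The same calculation yields a necessary and sufficient condition for every symmetric unimodal location-scale model. We also deduce their results on the skew-normal distribution from a single identity.
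\end{abstract}

\section{Introduction}\label{sec:intro}

A prior derived from a formal rule is often improper, and it can only be used once the posterior is known to be proper. \citet{li:2022} proposed such a rule, in which the Wasserstein information matrix (WIM) of \citet{li:2019} takes the place of the Fisher information in the Jeffreys prior. For location-scale models the resulting \emph{Wasserstein prior} is flat. Their general propriety result \citep[Theorem 2]{li:2022} states that three observations suffice for any scale mixture of normals with finite variance whose mixing precision has a finite moment of order $1/2$. We regard this as the main theorem of that paper.

We know of two earlier approaches to results of this kind. The first, followed by \citet{li:2022}, attaches a latent precision to each observation and integrates out the location and the scale. The remaining $n$-dimensional integral is controlled through the order statistics of the precisions, using two lemmas of \citet{fernandez:2000}. The second works directly with the density. It appears in \citet[Proposition 5]{desgagne:2015} and, in versions that include the flat prior, in \citet[Proposition 1]{desgagne:2019} and \citet[Proposition 2.1]{gagnon:2020}; see \citet{gagnon:2023} for the Student-$t$ case. This approach divides the parameter space into regions and estimates the integral over each. Its results assume that $|t|f_0(t)$ has monotone tails, where $f_0$ is the standardised density, which is not a hypothesis of \citet{li:2022}. The idea of using bounds on both $f_0(t)$ and $|t|f_0(t)$, which we also use, is already present in that line of work.

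We apply H\"older's inequality to the integral over the scale parameter. This separates the observations, and a change of variable evaluates each of the resulting factors exactly. No latent variables, order statistics, auxiliary lemmas or division into small and large scales are needed. We also shorten the other substantial proof in \citet{li:2022}, which concerns the skew-normal distribution. All proofs are in the Appendix.

\section{The Wasserstein prior}\label{sec:wprior}

For a univariate model with cumulative distribution function (cdf) $F(x\mid\btheta)$ and positive probability density function (pdf) $f(x\mid\btheta)$, the WIM and the Wasserstein prior are
\begin{equation}\label{eq:WIM}
W_{ij}(\btheta)=\int_{\R}\frac{\partial_{\theta_i}F(x\mid\btheta)\,\partial_{\theta_j}F(x\mid\btheta)}{f(x\mid\btheta)}\,dx,
\qquad
\pi_W(\btheta)\propto\sqrt{\det W(\btheta)}.
\end{equation}
Given a sample $\bx=(x_1,\dots,x_n)^{\top}$ and a prior $\pi$, propriety of the posterior means finiteness of the marginal likelihood
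\[
m(\bx)=\int\prod_{i=1}^n f(x_i\mid\btheta)\,\pi(\btheta)\,d\btheta .
\]
\citet{li:2022} state their results for an \textit{i.i.d.}~sample from the model. Such a sample has pairwise distinct values with probability one, and we prove propriety for \emph{every} sample with pairwise distinct values. An example in Section~\ref{sec:discussion} shows that their main theorem cannot be extended to all samples with ties.

\section{Examples}\label{sec:examples}

\subsection*{The location-scale family}

Let $f_0$ be a positive, even pdf which is non-increasing on $[0,\infty)$, and consider the model
\begin{equation}\label{eq:locsc}
f(x\mid\mu,\sigma)=\frac1\sigma f_0\left(\frac{x-\mu}{\sigma}\right),\qquad \mu\in\R,\quad\sigma>0 .
\end{equation}
Here $\partial_\mu F=-f$ and $\partial_\sigma F=-\sigma^{-1}(x-\mu)f$. If $f_0$ has finite variance $v$, then \eqref{eq:WIM} gives $W(\mu,\sigma)=\operatorname{diag}(1,v)$ and, as found by \citet{li:2022},
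\begin{equation}\label{eq:flat}
\pi_W(\mu,\sigma)\propto1 .
\end{equation}
The model includes the scale mixtures of normals,
\begin{equation}\label{eq:SMN}
f_0(t)=\int_0^\infty\lambda^{1/2}\phi(\lambda^{1/2}t)\,dH(\lambda),
\end{equation}
where $\phi$ is the standard normal pdf and $H$ is a probability distribution on $(0,\infty)$.

\begin{theorem}[Li and Rubio, 2022, Theorem 2]\label{th:main}
Let $x_1,\dots,x_n$ be pairwise distinct observations from \eqref{eq:locsc}, with $f_0$ as in \eqref{eq:SMN}. If $n>2$ and
\[
\int_0^\infty\lambda^{1/2}\,dH(\lambda)<\infty,
\]
then the prior \eqref{eq:flat} leads to a proper posterior for $(\mu,\sigma)$.
\end{theorem}

The original statement also assumes finite variance. That assumption identifies \eqref{eq:flat} as the Wasserstein prior, but it is not needed for propriety. The proof rests on the inequality
\begin{equation}\label{eq:key}
m(\bx)\le I_n\int_{\R}\prod_{i=1}^n|x_i-\mu|^{-(1-1/n)}\,d\mu,
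\qquad\text{where}\quad
I_n=\int_0^\infty t^{n-2}f_0(t)^n\,dt .
\end{equation}
For distinct observations, the two sides of this inequality are finite under exactly the same conditions, as the next result shows.

\begin{theorem}\label{th:iff}
Let $x_1,\dots,x_n$ be pairwise distinct observations from \eqref{eq:locsc}, where $f_0$ need not be bounded or of the form \eqref{eq:SMN}. The flat prior leads to a proper posterior if and only if $n>2$ and $I_n<\infty$.
\end{theorem}

\subsection*{The skew-normal distribution}

Write $\Phi$ for the standard normal cdf. The skew-normal distribution of \citet{azzalini:1985} has pdf $s(x\mid\alpha)=2\phi(x)\Phi(\alpha x)$, with $\alpha\in\R$.

\begin{theorem}[Li and Rubio, 2022, Theorem 3]\label{th:sn}
The following statements hold for the skew-normal model.
\begin{itemize}
\item[(i)] The Wasserstein information is
\[
W(\alpha)=\int_{\R}\frac{\sqrt2\,e^{-(2\alpha^2+1)x^2/2}}{\pi^{3/2}(1+\alpha^2)^2\left\{1+\operatorname{erf}(\alpha x/\sqrt2)\right\}}\,dx .
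\]
\item[(ii)] The prior $\pi_W(\alpha)\propto\sqrt{W(\alpha)}$ is an even function.
\item[(iii)] This prior has a finite integral over $\R$.
\item[(iv)] Its tails have exact order $|\alpha|^{-5/2}$. More precisely, there are constants $0<K_1\le K_2<\infty$ such that
\[
K_1(1+\alpha^2)^{-5/4}\le\pi_W(\alpha)\le K_2(1+\alpha^2)^{-5/4}\qquad\text{for all }\alpha\in\R .
\]
\end{itemize}
\end{theorem}

The original proof establishes (iii) by treating small and large $|\alpha|$ separately. It then obtains (iv) from the substitution $t=\alpha x$, in the manner of \citet{dette:2018}. We rescale by $\sqrt{1+\alpha^2}$ instead, which does not degenerate at $\alpha=0$, and find
\begin{equation}\label{eq:identity}
W(\alpha)=\frac{\sqrt{2/\pi}}{(1+\alpha^2)^{5/2}}\int_{\R}\phi(z)\,r(\delta z)\,dz,
\qquad r=\frac{\phi}{\Phi},\quad \delta=\frac{\alpha}{\sqrt{1+\alpha^2}} .
\end{equation}
Here $\delta\in(-1,1)$ is the familiar parameter of \citet{azzalini:1985}. The integral is even in $\delta$ and lies between two positive constants, so (ii)--(iv) follow together. Theorems~\ref{th:main} and~\ref{th:sn} then cover the three-parameter model.

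\begin{theorem}[Li and Rubio, 2022, Theorem 4]\label{th:propersn}
Let $x_1,\dots,x_n$ be pairwise distinct observations from the pdf $\sigma^{-1}s((x-\mu)/\sigma\mid\alpha)$. If $n>2$, then the prior $\pi(\mu,\sigma,\alpha)\propto\pi_W(\alpha)$ leads to a proper posterior.
\end{theorem}

\section{Discussion}\label{sec:discussion}

Each hypothesis of Theorem~\ref{th:main} has a visible role in \eqref{eq:key}. The moment condition says that $f_0$ is bounded, which makes $I_n$ finite. Distinctness makes the singularities in $\mu$ integrable, and $n>2$ gives integrability at infinity.

Ties can destroy propriety, a phenomenon studied by \citet{fernandez:1999}. Take the Student-$t$ density $f_0(t)\propto(3+t^2)^{-2}$, a bounded scale mixture of normals with finite variance, and take $\bx=(0,0,0,0,0,1)^{\top}$. On the region $0<\mu<\sigma<1$, each of the first five likelihood factors is at least $f_0(1)/\sigma$, and the last is at least $f_0(1/\sigma)/\sigma\ge f_0(1)\sigma^3$. Hence $m(\bx)\ge f_0(1)^6\int_0^1\sigma^{-1}d\sigma=\infty$.

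Our arguments also avoid two steps in the arXiv version of \citet{li:2022} that need repair. The proof of their Theorem 2 bounds $\min_\mu\sum_i\lambda_i(x_i-\mu)^2$ below by a multiple of $\max_i\lambda_i$, although this minimum stays bounded when a single $\lambda_i$ tends to infinity. The proof of their Theorem 3 replaces an integral over $\R$ by twice the integral over $(0,\infty)$, although the integrand is not even. The proofs below confirm both conclusions. We have not revisited their results on normal linear regression, which are direct Gaussian calculations.

The method has a limitation. Under the prior $1/\sigma$, the same use of H\"older's inequality produces the factors $|x_i-\mu|^{-1}$, which are not integrable. It therefore does not replace the arguments of \citet{fernandez:2000} or \citet{desgagne:2015} for that prior.

\section*{Appendix}

All integrands in the marginal likelihoods are non-negative, so the order of integration is immaterial. H\"older's inequality is used in the form $\int\prod_{i=1}^n g_i\le\prod_{i=1}^n(\int g_i^n)^{1/n}$, for measurable $g_i\ge0$.

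\section*{Proof of Theorem \ref{th:main}}

For $x\ne\mu$, the substitution $t=|x-\mu|/\sigma$ gives
\begin{equation}\label{eq:scaling}
\int_0^\infty f(x\mid\mu,\sigma)^n\,d\sigma
=|x-\mu|^{1-n}\int_0^\infty t^{n-2}f_0(t)^n\,dt
=I_n\,|x-\mu|^{1-n}.
\end{equation}
By H\"older's inequality in $\sigma$,
\[
m(\bx)=\int_{\R}\int_0^\infty\prod_{i=1}^n f(x_i\mid\mu,\sigma)\,d\sigma\,d\mu
\le I_n\int_{\R}\prod_{i=1}^n|x_i-\mu|^{-(1-1/n)}\,d\mu .
\]
The last integral is finite: its singularities lie at distinct points and have exponent $1-1/n<1$, and its integrand decays like $|\mu|^{-(n-1)}$, with $n-1>1$.

Since $f_0$ is non-increasing on $[0,\infty)$, we have $f_0(t)\le f_0(0)$ and $tf_0(t)\le\int_0^t f_0(u)\,du\le1$ for $t>0$. Therefore
\[
I_n=\int_0^\infty\{tf_0(t)\}^{n-2}f_0(t)^2\,dt
\le f_0(0)=\frac1{\sqrt{2\pi}}\int_0^\infty\lambda^{1/2}\,dH(\lambda)<\infty,
\]
and so $m(\bx)<\infty$. \qed

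\section*{Proof of Theorem \ref{th:iff}}

The first paragraph of the preceding proof does not use \eqref{eq:SMN}, and it proves sufficiency. For necessity, label the sample in increasing order. When $\mu>x_n$, every likelihood factor is at least $f(x_1\mid\mu,\sigma)$, so \eqref{eq:scaling} gives
\[
m(\bx)\ge I_n\int_{x_n}^\infty(\mu-x_1)^{1-n}\,d\mu .
\]
Both factors on the right are positive, and the second is infinite when $n\le2$. \qed

\section*{Proof of Theorem \ref{th:sn}}

Put $c=\sqrt{1+\alpha^2}$, so that $\phi(x)\phi(\alpha x)=\phi(cx)/\sqrt{2\pi}$, and let $S(x\mid\alpha)$ be the skew-normal cdf. Since $|\partial_\alpha s(t\mid\alpha)|\le|t|\phi(t)$, we may differentiate under the integral sign:
\[
\partial_\alpha S(x\mid\alpha)=2\int_{-\infty}^x t\,\phi(t)\phi(\alpha t)\,dt=-\frac2{c^2}\,\phi(x)\phi(\alpha x).
\]
By \eqref{eq:WIM} and the substitution $z=cx$,
\[
W(\alpha)=\frac2{c^4}\int_{\R}\frac{\phi(x)\phi(\alpha x)^2}{\Phi(\alpha x)}\,dx
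=\frac{\sqrt{2/\pi}}{c^5}\int_{\R}\phi(z)\,r(\delta z)\,dz .
\]
The first expression is (i), because $2\Phi(t)=1+\operatorname{erf}(t/\sqrt2)$. The second is \eqref{eq:identity}, and replacing $z$ by $-z$ in it gives (ii).

For every real $t$ we have $\phi(|t|+1)\le\int_{t-1}^t\phi(u)\,du\le\Phi(t)\le1$, and hence $\phi(t)\le r(t)\le e^{|t|+1/2}$. As $|\delta|<1$,
\[
0<\int_{\R}\phi(z)^2\,dz\le\int_{\R}\phi(z)\,r(\delta z)\,dz\le\int_{\R}\phi(z)\,e^{|z|+1/2}\,dz<\infty .
\]
These bounds do not depend on $\alpha$. Taking square roots in \eqref{eq:identity} gives (iv), which implies (iii). \qed

\section*{Proof of Theorem \ref{th:propersn}}

We use the same reduction as \citet{li:2022}. Since $\Phi\le1$,
\[
m(\bx)\le2^n\left\{\int_{\R}\pi_W(\alpha)\,d\alpha\right\}
\left\{\int_{\R}\int_0^\infty\prod_{i=1}^n\frac1\sigma\phi\left(\frac{x_i-\mu}{\sigma}\right)d\sigma\,d\mu\right\}.
\]
The first integral is finite by Theorem~\ref{th:sn}(iii). The second is finite by Theorem~\ref{th:main}, with $H$ the point mass at $1$. \qed

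\end{document}
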